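# Convergence of Pareto Minima for Bounded Functions with Closed Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a normed space be ordered by a closed, convex, pointed cone with nonempty interior. We prove that the Oppezzi–Rossi theorem on limits of Pareto minimum points extends to bounded functions with closed level sets if and only if the dual cone has a norm-compact base. For normal cones, this means that the space is finite-dimensional. In infinite dimension, the optimal normalized error for normal cones takes exactly the values in $(0,1]$. When both lower and upper level sets are closed, the answer changes. For normal cones, the extension still fails in every infinite-dimensional separable space, but it holds for a suitable cone in $\ell_1(\mathfrak c)$. Whether it can hold in density $\aleph_1$ is independent of ZFC.

**Key Words.** Vector optimization, Pareto minima, cone semicontinuity, stability, renorming, cardinal invariants.

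## 1. Introduction

Oppezzi and Rossi (Ref. 1) obtain Pareto minima under Corley's semicontinuity condition (Ref. 2), which asks only for closed level sets. Their convergence result, Theorem 4.3, uses a stronger notion. Its first part says that limits of approximate minimum points are weak minimum points. Its second part gives convergence of the values, for normal cones and under semicontinuity from both sides. Later extensions use vector $\Gamma$-convergence (Refs. 3–4).

Remark 4.3(i) of Ref. 1 shows that Corley's condition does not suffice, but the function in that example is unbounded. We ask for which cones the theorem can be improved once such blow-up is excluded. The two semicontinuity notions have been studied before (Refs. 5–7), and particular examples separating them are well known. We know of no result that decides the question for every cone.

Section 3 settles the first part. We find the optimal error $\Delta$ in the conclusion and prove that it vanishes exactly when the dual cone has a norm-compact base. Sufficiency is elementary. The main point is necessity, which uses no separability, lattice, or reflexivity assumption. In Banach spaces, the counterexample can be made affine. Section 4 shows that $\Delta$, although positive for all normal cones in infinite dimension, has no positive lower bound.

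Section 5 treats the second part, which does extend to some infinite-dimensional spaces with normal cones. We give a lower bound for the density of these spaces and a matching construction under a covering assumption on the cardinal.

## 2. Preliminaries

Unless stated otherwise, $X$ is a topological space, $Y\ne\{0\}$ is a real normed space, $C\subset Y$ is a closed, convex, pointed cone, and $e\in\operatorname{int}C$. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if also $y\neq y'$. The dual cone $C^*$ has the weak\* compact base
$$B=\{p\in C^*:\langle p,e\rangle=1\}.$$
It has a norm-compact base iff $B$ is norm compact. Put
$$m(y)=\min_{p\in B}\langle p,y\rangle=\max\{t:te\le y\},\qquad |y|_e=\max\{-m(y),-m(-y)\}.$$

We use the following standard facts. The function $m$ is increasing and superadditive, and $m(y+te)=m(y)+t$. Moreover,
$$C=\{m\ge0\},\qquad \operatorname{int}C=\{m>0\},\qquad |m(y)-m(y')|\le|y-y'|_e .$$
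The order unit norm $|\cdot|_e$ is continuous, and it is equivalent to $\|\cdot\|$ iff $C$ is normal.

**Definition 2.1.** See Refs. 1–2. Let $f:X\to Y$.

(i) $f$ is $C$-lower semicontinuous ($C$-lsc) if $\{x:f(x)\le y\}$ is closed for all $y\in Y$.

(ii) $f$ is strongly lower $C$-semicontinuous if, for all $x_0\in X$ and $\varepsilon\in\operatorname{int}C$, we have $f(x)>f(x_0)-\varepsilon$ near $x_0$.

(iii) $b\in Y$ is a weak minorant of $f(X)$ if $m(b-f(x))\le0$ for all $x\in X$.

(iv) $\bar x$ is a minimum point if no $x$ satisfies $f(x)<f(\bar x)$. It is a weak minimum point if $f(\bar x)$ is a weak minorant of $f(X)$.

**Definition 2.2.** A sequence $f_n:X\to Y$ *level-converges* to $f$ if $f_n\to f$ pointwise and, whenever $x_k\to x$ and $n_1<n_2<\cdots$,
$$f_{n_k}(x_k)\le y\ \ \forall k\quad\Longrightarrow\quad f(x)\le y. \tag{1}$$
A sequence $(x_n)$ is *minimizing* for $(f_n)$ if $f_n(x_n)\le b_n+\delta_n$, where $b_n$ is a weak minorant of $f_n(X)$ and $\delta_n\to0$.

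**Remark 2.1.** Condition (1) is our version of Corley's condition for sequences. It holds when $f_n=f$ is $C$-lsc. It also follows from the hypotheses of Theorem 4.3 of Ref. 1, namely pointwise convergence and strong lower semicontinuity uniformly in $n$. Indeed, these give $f_{n_k}(x)-\eta e\le y$ for every $\eta>0$ and all large $k$. Our counterexamples use constant sequences and exact minimum points, so they do not depend on how (1) is formulated.

**Definition 2.3.** A sequence $(y_n)$ in $Y$ is *level-positive* if every $u$ such that $y_n\le u$ for infinitely many $n$ belongs to $C$. It is *level-null* if both $(y_n)$ and $(-y_n)$ are level-positive. The *defect* of $(Y,C,e)$ is
$$\Delta=\sup\{-\liminf m(y_n):\ (y_n)\text{ level-positive},\ \limsup\|y_n\|\le1\}\in[0,\infty).$$

**Lemma 2.1.**

(i) Level-positivity is preserved by taking subsequences, multiplying by a positive constant, and adding a sequence that tends to $0$.

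(ii) Let $P\subset B$ satisfy $m(u)=\inf_{p\in P}\langle p,u\rangle$ for all $u$. If $\liminf\langle p,y_n\rangle\ge0$ for all $p\in P$, then $(y_n)$ is level-positive.

*Proof.* In (i), only the last claim needs an argument. If $z_n\to0$ and $y_n+z_n\le u$ infinitely often, then $y_n\le u+\eta e$ infinitely often for every $\eta>0$. Hence $m(u)\ge0$. In (ii), an upper bound $u$ of infinitely many terms satisfies $\langle p,u\rangle\ge0$ for all $p\in P$. □

**Lemma 2.2.** $B$ is norm compact iff the unit ball of $Y$ is totally bounded for $|\cdot|_e$.

*Proof.* This is a form of Schauder's theorem. Since $|y|_e=\max_{p\in B}|\langle p,y\rangle|$, necessity follows from the Arzelà–Ascoli theorem. Conversely, if $F$ is a finite $\eta$-net of the unit ball for $|\cdot|_e$, then
$$\|p-q\|\le\max_{a\in F}|\langle p-q,a\rangle|+2\eta,\qquad p,q\in B .$$
So the closed bounded set $B\subset Y^*$ is totally bounded. □

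## 3. Convergence of Minimum Points

Let $X_0=\{0\}\cup\{1/n:n\ge1\}\subset\mathbb R$.

**Lemma 3.1.** Let $(y_n)$ be bounded and level-positive, with $m(y_n)\to-s$, and let $0<t<s$. There is a bounded $C$-lsc function $f:X_0\to Y$ such that
$$f(0)=0,\qquad f(1)=-te,\qquad \limsup\|f(1/n)\|\le\limsup\|y_n\|,$$
and each $1/n$, $n\ge2$, is a minimum point with $m(f(1/n))<-t$. If $(y_n)$ is level-null, then $-f$ is also $C$-lsc.

*Proof.* Adding to $y_n$ multiples of $e$ that tend to $0$, we may assume that $m(y_n)$ is strictly decreasing and less than $-t$. Since $y_n\notin C$, only finitely many $k$ satisfy $y_k\le y_n$. Passing to a subsequence, we get $y_k\not\le y_n$ for $k>n$. By monotonicity of $m$, none of $0$, $-te$, $y_1,\dots,y_{n-1}$ is $\le y_n$ either.

Set $f(1/n)=y_n$ for $n\ge2$. Each level set of $f$ is finite or contains $0$, hence is closed. In the level-null case the same holds for $-f$. □

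**Theorem 3.1.** Let $(f_n)$ level-converge to $f$, let $(x_n)$ be minimizing, and let $x_n\to\bar x$. If $0<M<\infty$ and
$$\limsup\|f_n(x_n)-f(\bar x)\|\le M,$$
then $f(\bar x)-M\Delta e$ is a weak minorant of $f(X)$. No constant $\Delta'\in[0,\Delta)$ can replace $\Delta$.

*Proof.* By (1), the sequence $y_n=f_n(x_n)-f(\bar x)$ is level-positive. Hence $\liminf m(y_n)\ge-M\Delta$. For $x\in X$,
$$0\ge m(b_n-f_n(x))\ge m(y_n)+m(f(\bar x)-f_n(x)-\delta_n).$$
Therefore
$$m(f(\bar x)-f(x))\le-\liminf m(y_n)\le M\Delta, \tag{2}$$
which is the first assertion.

If $\Delta'<t<\Delta$, there is a level-positive sequence with $\limsup\|y_n\|\le1$ and $\lim m(y_n)<-t$. The function of Lemma 3.1 satisfies the hypotheses with $f_n=f$, $x_n=1/(n+1)$, and $M=1$. However, $f(0)-\Delta'e-f(1)\in\operatorname{int}C$. □

The next theorem is the main step. In a nonseparable space, countably many functionals need not determine the order, so a diagonal argument alone does not give a level-positive sequence. We choose the functionals so that any failure of the diagonal sequence produces a second sequence that works. The functions $h_u$ below are an order analogue of the types of Krivine and Maurey (Ref. 8).

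**Theorem 3.2.** If $B$ is not norm compact, there are a bounded sequence $(w_n)$ in $Y$ and functionals $p_n\in B$ such that:

(a) $\langle p_n,w_n\rangle=m(w_n)$ and $\limsup m(w_n)<0$;

(b) $\liminf_j\langle p_n,w_j\rangle\ge0$ for every $n$;

(c) every sequence $v_k\in\operatorname{conv}(\{0\}\cup\{w_n:n\ge k\})$ is level-positive.

*Proof.* By Lemma 2.2, there are $\eta>0$ and $a_n\in Y$ with $\|a_n\|\le1$ and $|a_n-a_k|_e\ge\eta$ for $n\ne k$. Let $Z$ be their linear span and $A$ their rational linear span. For $u\in Y$, define $h_u\in\mathbb R^A$ by
$$h_u(a)=m(u-a).$$

The product $\mathbb R^A$ is separable and metrizable. So, for each integer $R\geq1$, the ball $\{\|u\|\le R\}$ has a countable subset $D_R$ such that $\{h_d:d\in D_R\}$ is dense in $\{h_u:\|u\|\le R\}$. Let $D=A\cup\bigcup_RD_R$. Since $m$ is Lipschitz and $A$ is dense in $Z$, every $u\in Y$ admits a bounded sequence $(d_k)$ in $D$ with
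$$m(d_k-z)\to m(u-z),\qquad\forall z\in Z. \tag{3}$$

For $d\in D$, fix $\pi_d\in B$ with $\langle\pi_d,d\rangle=m(d)$. As $D$ is countable, all the $\pi_d$ converge along some subsequence $(a_{i_n})$. Put
$$y_n=\pm(a_{i_{2n}}-a_{i_{2n+1}}),$$
with the sign chosen so that $m(y_n)\le-\eta$. Then $y_n\in D$, and $\langle\pi_d,y_n\rangle\to0$ for all $d\in D$. Thus $(y_n)$ satisfies (a) and (b) with $p_n=\pi_{y_n}$. If it satisfies (c), we are done.

Otherwise, passing to a subsequence of a sequence that violates (c), we obtain $u\notin C$ and a bounded sequence $(v_n)$ in $Z$ with
$$v_n\le u\quad\forall n,\qquad\qquad\langle\pi_d,v_n\rangle\to0\quad\forall d\in D .$$
Take $(d_k)$ as in (3) for this $u$. Choose $n_k$ with $|\langle\pi_{d_k},v_{n_k}\rangle|\le1/k$, and set
$$w_k=d_k-v_{n_k}.$$
This sequence is bounded. By (3) with $z=0$,
$$m(w_k)\le\langle\pi_{d_k},w_k\rangle\le m(d_k)+1/k\to m(u)<0 .$$

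Now let $p\in B$ be arbitrary. For each fixed $n$, (3) gives
$$\liminf_k\langle p,d_k-v_n\rangle\ge\lim_km(d_k-v_n)=m(u-v_n)\ge0 .$$
Hence $\liminf_k\langle p,d_k\rangle\ge\sup_n\langle p,v_n\rangle$, and so
$$\liminf_k\langle p,w_k\rangle\ge0,\qquad\forall p\in B. \tag{4}$$
Thus (a) and (b) hold for any $p_k\in B$ attaining $m(w_k)$. Inequality (4) passes to the convex combinations in (c), which are therefore level-positive by Lemma 2.1(ii). □

**Theorem 3.3.** The following statements are equivalent.

(i) $B$ is norm compact.

(ii) $\Delta=0$.

(iii) Whenever $(f_n)$ level-converges to $f$, $(x_n)$ is minimizing, $x_n\to\bar x$, and $(f_n(x_n))$ is bounded, $\bar x$ is a weak minimum point of $f$.

(iv) For every bounded $C$-lsc function $f:X_0\to Y$, each limit of minimum points is a weak minimum point.

(v) Every bounded $C$-lsc function from a metric space into $Y$ is strongly lower $C$-semicontinuous.

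*Proof.* (i)⇒(ii). Let $(y_n)$ be bounded and level-positive. By Lemma 2.2, we may pass to a $|\cdot|_e$-Cauchy subsequence that realizes $\liminf m(y_n)$. For $\eta>0$ and large $k$, the vector $y_k+\eta e$ bounds all later terms from above. Hence $m(y_k)\ge-\eta$.

(ii)⇒(iii) is Theorem 3.1, and (iv) is a special case of (iii).

(ii)⇒(v). If $x_n\to x$, then $f(x_n)-f(x)$ is bounded and level-positive. So, for $\varepsilon\in\operatorname{int}C$,
$$\liminf m(f(x_n)-f(x)+\varepsilon)\ge m(\varepsilon)>0 .$$

(v)⇒(iv). If $\varepsilon=f(\bar x)-f(x')\in\operatorname{int}C$, then $f(x)>f(x')$ near $\bar x$. Thus $\bar x$ is not a limit of minimum points.

(iv)⇒(i). If $B$ is not norm compact, apply Lemma 3.1 to a subsequence of $(w_n)$ from Theorem 3.2 along which $m$ converges. The minimum points $1/n$ tend to $0$, while $f(0)-f(1)\in\operatorname{int}C$. □

**Corollary 3.1.** If $C$ is normal, statements (i)–(v) hold iff $\dim Y<\infty$. If $Y$ is any Hausdorff topological vector space, $C$ is closed, convex, and pointed with nonempty interior, and "bounded" means "order bounded", then each of (iii)–(v) holds iff $\dim Y<\infty$.

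*Proof.* The first claim follows from Lemma 2.2 and the Riesz theorem. For the second, give $Y$ the norm with unit ball $\{y:-e\le y\le e\}$. In this norm $C$ is closed and normal and has the same interior, so the notions of Definition 2.1 are unchanged. In finite dimension the two topologies agree. In infinite dimension (iv) fails, and with it (iii) and (v). □

Convexity does not restore the conclusion.

**Theorem 3.4.** Let $Y$ be a Banach space and suppose that $B$ is not norm compact. Consider the compact convex set
$$X=\Big\{x\in[0,1]^{\{0,1,2,\dots\}}:\sum_jx(j)\le1\Big\},$$
with the product topology. There are a bounded affine $C$-lsc function $f:X\to Y$ and points $x_n\to0$ such that $0$ is not a weak minimum point, while each $x_n$ is the unique minimizer of $\langle p_n,f(\cdot)\rangle$ for some $p_n\in B$. In particular, each $x_n$ is a minimum point.

*Proof.* Properties (a)–(c) of Theorem 3.2 survive taking subsequences and adding multiples of $e$ that tend to $0$. So we may assume, for some $t>0$, that $r_n=m(w_n)$ is strictly decreasing, $r_1<-t$, and $\langle p_n,w_j\rangle>-t$ for $j>n\geq1$. Put
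$$w_0=-te,\qquad f(x)=\sum_{j\ge0}x(j)w_j .$$
For $n\geq1$, we have $r_n<0$ and $\langle p_n,w_j\rangle>r_n$ for all $j\ne n$. Hence the $n$th unit vector $x_n$ is the unique minimizer of $\langle p_n,f(\cdot)\rangle$. Also $f(0)=0$ and $-te\in f(X)$, so $0$ is not a weak minimum point.

To see that $f$ is $C$-lsc, let $\xi_k\to\xi$ with $f(\xi_k)\le y$. Passing to a subsequence, assume that $\sum_{j<k}|\xi_k(j)-\xi(j)|\le1/k$. Choose $N_k\ge k$ with $\sum_{j>N_k}\xi_k(j)\le1/k$. Then
$$f(\xi_k)-f(\xi)-\sum_{j=k}^{N_k}\xi_k(j)w_j\to0 .$$
By (c) and Lemma 2.1(i), the sequence $f(\xi_k)-f(\xi)$ is level-positive. Hence $y-f(\xi)\in C$. □

**Remark 3.1.**

(i) Boundedness cannot be omitted from Theorem 3.3, even in $\mathbb R^2$; see Remark 4.3(i) of Ref. 1.

(ii) Normality cannot be omitted from the first claim of Corollary 3.1. Let $Y=W^{1,q}(0,1)$, let $C$ be the cone of nonnegative functions, and let $e=1$. Then $|\cdot|_e$ is the uniform norm. By Lemma 2.2, statements (i)–(v) hold iff $Y$ embeds compactly in $C[0,1]$, that is, iff $q>1$.

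## 4. Size of the Defect

From now on $C$ is normal, and we normalize by taking $\|\cdot\|=|\cdot|_e$. Then $0\le\Delta\le1$, and $\Delta>0$ in infinite dimension. We show that there is no other restriction on $\Delta$.

The construction attaches prescribed functionals to coordinate functionals so that they become exposed. This device comes from renorming theory; see Jiménez Sevilla and Moreno (Ref. 9).

Let $\Gamma$ be an uncountable set and $0<\theta<1$. Let $\Psi$ be a nonempty subset of the unit ball of $\ell_\infty(\Gamma)$ with $|\Psi|\le|\Gamma|$. Choose a list $(\psi_\gamma)_{\gamma\in\Gamma}$ of $\Psi$ in which every member occurs uncountably often. For $z\in\ell_1(\Gamma)$, define
$$q_\gamma(z)=z(\gamma)+\theta\sum_{\beta\ne\gamma}\psi_\gamma(\beta)z(\beta),\qquad N(z)=\max\Big\{\theta\|z\|_1,\ \sup_\gamma|q_\gamma(z)|\Big\}.$$
Then $N$ is a norm with $\theta\|z\|_1\le N(z)\le\|z\|_1$, and $N(1_\gamma)=1$ for each unit vector $1_\gamma$. Let
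$$Y=\mathbb R\times\ell_1(\Gamma),\qquad C=\{(t,z):t\ge N(z)\},\qquad e=(1,0). \tag{5}$$
Here $m(t,z)=t-N(z)$ and $|(t,z)|_e=|t|+N(z)$. Thus $Y$ is isomorphic to $\ell_1(\Gamma)$, and $C$ satisfies all our assumptions.

**Lemma 4.1.** If $y_n=(t_n,z_n)$ is a bounded level-positive sequence in the space (5), then
$$\liminf\big(t_n-\theta|\langle\psi,z_n\rangle|\big)\ge0,\qquad\forall\psi\in\Psi .$$

*Proof.* Suppose not. Then there are $\psi\in\Psi$, $\eta>0$, and $\tau\in\{-1,1\}$ such that
$$t_n+\tau\theta\langle\psi,z_n\rangle\le-\eta\quad\text{for infinitely many }n. \tag{6}$$
The union of the supports of the $z_n$ is countable, so we can choose $\gamma$ outside it with $\psi_\gamma=\psi$. Let $R>\sup\|z_n\|_1$ and $s=2R/(1-\theta)$. For $z=s1_\gamma+\tau z_n$,
$$q_\gamma(z)=s+\tau\theta\langle\psi,z_n\rangle\ge s-R=\theta s+R .$$
On the other hand, $\theta\|z\|_1$ and all $|q_\beta(z)|$ with $\beta\ne\gamma$ are at most $\theta s+R$. Hence
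$$N(s1_\gamma+\tau z_n)=s+\tau\theta\langle\psi,z_n\rangle .$$
For $u=(s-\eta,-\tau s1_\gamma)$, it follows that
$$m(u-y_n)=-\eta-t_n-\tau\theta\langle\psi,z_n\rangle .$$
By (6), $u$ bounds infinitely many $y_n$ from above. But $m(u)=-\eta$, a contradiction. □

The next lemma is the classical gliding hump argument behind Schur's theorem.

**Lemma 4.2.** For every bounded sequence $(z_n)$ in $\ell_1(\Gamma)$ and every $\eta>0$, there is a countably supported $\psi:\Gamma\to\{-1,0,1\}$ such that $\langle\psi,z_n\rangle\ge\|z_n\|_1-6\eta$ for infinitely many $n$.

*Proof.* Passing to a subsequence, assume that $z_n\to z\in\ell_1(\Gamma)$ coordinatewise. Choose inductively finite sets $F_0\subset F_1\subset\cdots$ and indices $n_1<n_2<\cdots$ with
$$\sum_{\Gamma\setminus F_0}|z|<\eta,\qquad\sum_{F_{k-1}}|z_{n_k}-z|<\eta,\qquad\sum_{\Gamma\setminus F_k}|z_{n_k}|<\eta .$$
Let $\psi=\operatorname{sign}z$ on $F_0$, $\psi=\operatorname{sign}z_{n_k}$ on $F_k\setminus F_{k-1}$, and $\psi=0$ elsewhere. The sum of $|z_{n_k}|-\psi z_{n_k}$ is at most $4\eta$ over $F_{k-1}$, zero over $F_k\setminus F_{k-1}$, and at most $2\eta$ outside $F_k$. □

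**Theorem 4.1.** Let $|\Gamma|=\mathfrak c=2^{\aleph_0}$, and let $\Psi$ consist of all countably supported functions $\Gamma\to\{-1,0,1\}$. Then the space (5) has
$$\Delta=\frac{1-\theta}{1+\theta}.$$
Consequently, with the order unit norm, the defects of infinite-dimensional spaces fill exactly the interval $(0,1]$.

*Proof.* The construction applies because $|\Psi|=\mathfrak c^{\aleph_0}=\mathfrak c$.

Let $y_n=(t_n,z_n)$ be level-positive with $\limsup|y_n|_e\le1$. Pass to a subsequence that realizes $\liminf m(y_n)$ and along which $t_n\to t$ and $N(z_n)\to r$. Then $t+r\le1$. Since $N\le\|\cdot\|_1$, Lemmas 4.1 and 4.2 give $t\ge\theta r$. Hence $r\le1/(1+\theta)$ and
$$-\lim m(y_n)=r-t\le(1-\theta)r\le\frac{1-\theta}{1+\theta}.$$

For the reverse inequality, take $y_n=(\theta,1_{\gamma_n})$ with distinct $\gamma_n$. Then $|y_n|_e=1+\theta$ and $m(y_n)=\theta-1$. An average of $k$ distinct terms has the form $(\theta,z)$ with $N(z)\le\theta+1/k$. So an upper bound $u$ of infinitely many terms satisfies $m(u)\ge-1/k$ for all $k$. Thus $y_n/(1+\theta)$ is level-positive and attains the bound.

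Varying $\theta$ gives all values in $(0,1)$. The value $1$ occurs in $\ell_\infty$ with the usual cone and $e=(1,1,\dots)$, where the negatives of the unit vectors form a level-positive sequence. The value $0$ is excluded by Corollary 3.1. □

## 5. Convergence of Minimal Values

We keep the assumptions of Section 4 and now impose Corley's condition from both sides.

**Definition 5.1.** The pair $(Y,C)$ has the *two-sided property* if every bounded level-null sequence tends to $0$.

**Theorem 5.1.** Suppose that $(Y,C)$ has the two-sided property. Let $(f_n)$ and $(-f_n)$ level-converge to $f$ and $-f$. Let $(x_n)$ be minimizing for $(f_n)$, with $x_n\to\bar x$ and $(f_n(x_n))$ bounded. Then $f_n(x_n)\to f(\bar x)$, and $\bar x$ is a weak minimum point of $f$.

If the property fails, then both conclusions fail for some constant sequence $f_n=f:X_0\to Y$, with $f$ bounded and $\pm f$ both $C$-lsc.

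*Proof.* The sequence $y_n=f_n(x_n)-f(\bar x)$ is bounded and level-null, so it tends to $0$. The first inequality in (2) then gives weak minimality.

Conversely, take a bounded level-null sequence that does not tend to $0$. After passing to a subsequence and possibly changing its sign, we have $m(y_n)\to-s<0$. Now apply Lemma 3.1. □

**Definition 5.2.** A set $\Phi\subset\ell_\infty$ is a *test family* if every bounded sequence $(z_n)$ in $\ell_1$ with $\langle\varphi,z_n\rangle\to0$ for all $\varphi\in\Phi$ tends to $0$ in norm. Let $\sigma$ be the least cardinality of a test family.

Cardinals attached in this way to classical convergence theorems have been studied by Sobota and Zdomskyy (Refs. 10–11). We claim no novelty for $\sigma$ or for the estimates
$$\aleph_1\le\mathfrak s\le\sigma\le\mathfrak c, \tag{7}$$
where $\mathfrak s$ is the splitting number. The upper bound follows from Lemma 4.2. For the lower bound, fewer than $\mathfrak s$ bounded real sequences all converge along a common subsequence $(i_n)$ (Ref. 12, Section 3). As functionals, they then tend to $0$ on $1_{i_{2n}}-1_{i_{2n+1}}$, so they do not form a test family.

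**Theorem 5.2.** If $Y$ is infinite-dimensional and has density less than $\sigma$, then the two-sided property fails and $\Delta=1$. In particular, this holds for every separable infinite-dimensional $Y$.

*Proof.* Let $G\subset Y$ be dense with $|G|<\sigma$. For $g\in G$, choose $\pi_g\in B$ attaining $m(g)$. Since
$$\langle\pi_g,u\rangle\le m(u)+2|u-g|_e,$$
the set $P=\{\pi_g:g\in G\}$ satisfies the hypothesis of Lemma 2.1(ii).

Take a bounded, uniformly separated sequence $(a_n)$ in $Y$. By Rosenthal's theorem (Ref. 13), every bounded sequence in a real Banach space has a subsequence that is weakly Cauchy or equivalent to the unit vector basis of $\ell_1$. Applying it in the completion of $Y$, we may assume that $(a_n)$ is of one of these kinds.

In the first case, put $v_k=a_{2k}-a_{2k+1}$. In the second case, the sequences $(\langle p,a_n\rangle)_n$, $p\in P$, do not form a test family. So they all tend to $0$ on some bounded sequence $(z_k)$ in $\ell_1$ with $\inf\|z_k\|_1>0$. By truncation, we may take each $z_k$ finitely supported. Put $v_k=\sum_nz_k(n)a_n$.

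In both cases, $\inf|v_k|_e>0$ and $\langle p,v_k\rangle\to0$ for all $p\in P$. By Lemma 2.1(ii), the unit vectors $y_k=v_k/|v_k|_e$ form a level-null sequence. One of $m(y_k)$ and $m(-y_k)$ equals $-1$ infinitely often, so $\Delta=1$. □

**Theorem 5.3.** Let $\kappa$ be an uncountable cardinal. Assume that there is a family $\mathcal S$ of at most $\kappa$ countably infinite subsets of $\kappa$ such that every countable subset of $\kappa$ lies in a member of $\mathcal S$. Then some pair $(Y,C)$ with $Y$ of density $\kappa$ has the two-sided property iff $\kappa\ge\sigma$. In that case, $Y$ can be taken isomorphic to $\ell_1(\kappa)$.

*Proof.* Necessity is Theorem 5.2. Let $\kappa\ge\sigma$ and $\Gamma=\kappa$. For each $S\in\mathcal S$, take a test family for $\ell_1(S)$ of cardinality $\sigma$ in the unit ball of $\ell_\infty(S)$, and extend its members by zero. The union $\Psi$ of these families has cardinality at most $\kappa$. Form the space (5), which has density $\kappa$.

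Let $(t_n,z_n)$ be bounded and level-null. Lemma 4.1, applied to this sequence and to its negative, gives
$$\liminf\big(\pm t_n-\theta|\langle\psi,z_n\rangle|\big)\ge0,\qquad\forall\psi\in\Psi .$$
Hence $t_n\to0$ and $\langle\psi,z_n\rangle\to0$ for all $\psi\in\Psi$. All the $z_n$ are supported in a single $S\in\mathcal S$, so $\|z_n\|_1\to0$. □

**Corollary 5.1.** The space $\ell_1(\mathfrak c)$ contains a closed, convex, pointed, normal cone with nonempty interior that has the two-sided property. If ZFC is consistent, it neither proves nor refutes that some normed space of density $\aleph_1$ contains such a cone.

*Proof.* For $\kappa=\mathfrak c$, let $\mathcal S$ consist of all countably infinite subsets and use (7). For $\kappa=\aleph_1$, let $\mathcal S$ consist of the countably infinite ordinals. Then an example exists iff $\sigma=\aleph_1$. By (7), this equality holds under the continuum hypothesis. It fails under Martin's axiom with $\mathfrak c>\aleph_1$, since then $\mathfrak s=\mathfrak c$ (Ref. 12). □

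**Remark 5.1.**

(i) The spaces of Theorem 5.3 separate the two parts of Theorem 4.3 of Ref. 1. For bounded functions, Corley's condition from both sides gives both conclusions. By Theorem 3.4, the one-sided condition does not give weak minimality of the limit, even for affine functions.

(ii) In the space (5), a sequence $(0,z_n)$ is level-null iff every closed $N$-ball containing infinitely many $z_n$ contains $0$. This is convergence to $0$ in the ball topology studied by Godefroy and Kalton (Ref. 14). Thus $\ell_1(\mathfrak c)$ has an equivalent norm for which bounded sequences that converge in the ball topology converge in norm.

(iii) The lower bound of Theorem 5.2 needs no covering assumption. We do not know whether density $\sigma$ is attained if $\sigma$ fails the assumption of Theorem 5.3.
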